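# Without a Peak Constraint, Superposition Coding is Not Almost Always Optimal for the Discrete-Time Poisson Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nachman, and El Gamal showed that superposition coding, in which one receiver decodes both messages, is optimal for almost all two-receiver Poisson broadcast channels with a peak constraint and unlimited bandwidth. This paper shows how far their result extends when the input is held constant over slots of length $\Delta$ and the dark noise is positive. With only an average power constraint, for every $\Delta$ and every power, superposition coding is strictly suboptimal whenever the receiver with the larger capacity has the smaller gain. If the gain ratio ranges over $[0,1]$ and both dark noise rates range over $[0,b]$, the fraction of channels for which it is optimal tends to $3/4$ as $b\to\infty$ with $\Delta$ and the power fixed. With a peak constraint the fraction still tends to $1$. In both cases, superposition coding is optimal for all $\Delta$ if and only if the channel is less noisy. Under a peak constraint alone, its limiting sum rate loss as $\Delta\to\infty$ is at most $\log(5/4)$ nats per slot, and this constant is tight.

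## I. Introduction

The Poisson channel models optical communication with direct detection. Its continuous-time capacity under a peak constraint was found by Kabanov [1], Davis [2], and Wyner [3]. In [4], Lapidoth, Telatar, and Urbanke identified the degraded Poisson broadcast channels. In [5], Kim, Nachman, and El Gamal showed that superposition coding is optimal well beyond the degraded case, on a fraction of the parameter space that tends to one. In [6], Shende and Wagner treated the more capable case using stochastic calculus.

These results allow the input to switch arbitrarily fast. Holding it constant over slots gives the discrete-time Poisson channel, whose capacity is finite even without a peak constraint. Its optimal inputs were studied by Shamai [7], by Cao, Hranilovic, and Chen [8], and by Cheraghchi and Ribeiro [9]. Its capacity at high intensity was studied by Brady and Verdú [10], by Lapidoth and Moser [11], and recently by Fan et al. [12]. In [13], Soltani and Rezki studied the degraded wiretap version. We are not aware of earlier results on the optimality of superposition coding for the non-degraded broadcast version.

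We consider the two-receiver discrete-time Poisson broadcast channel (DP-BC) with slot length $\Delta>0$. Given the input $X=x$, receiver $i$ observes

$$Y_i\sim\mathrm{Poi}\big(a_i(x+s_i)\big),\qquad a_i=\Delta A_i,\quad i=1,2 .$$

Here $A_i>0$ is the gain and $s_i>0$ is the input referred dark noise. As in [5], we set $A_1=\alpha$ and $A_2=1$. The input alphabet is $\mathcal X=[0,1]$ (peak constraint) or $\mathcal X=[0,\infty)$ (no peak constraint). Each codeword has average at most $\sigma\in(0,\infty)$, which is no restriction if $\mathcal X=[0,1]$ and $\sigma\ge1$. The messages are private, and rates are in nats per slot. We write $C_i$ for the capacity of receiver $i$ and $C_{\rm sum}$ for the sum capacity.

For $s_1\le s_2$, the continuous-time channel with a peak constraint is less noisy when $\alpha\le\alpha_4$ or $\alpha\ge\alpha_1$, where

$$\alpha_4=\frac{s_1}{s_2},\qquad \alpha_1=\frac{1+s_1}{1+s_2}.$$

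The more capable and effectively less noisy conditions extend the optimality of superposition coding into $(\alpha_4,\alpha_1)$ from both ends [5].

In this paper, we ask which of these conclusions depend on the peak constraint and which on unlimited bandwidth. Our main result concerns $\mathcal X=[0,\infty)$ and holds for every $\Delta$ and $\sigma$. For $s_1<s_2$, superposition coding is suboptimal on a nonempty interval $\alpha^*<\alpha<1$, which ends exactly where the channel becomes degraded. As the dark noise grows, this interval fills the whole range that is not less noisy, and so it occupies a positive fraction of the parameter space. The proof does not require the optimal input to be known. It uses only the slope of the Kuhn–Tucker condition at large mass points.

Section II collects the inner and outer bounds that we need. Section III shows that the less noisy range is available at every slot length. Section IV contains the main result. Section V shows that, with or without a peak constraint, no other range survives long slots. Section VI lists what remains open.

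## II. Superposition coding and randomized time division

Let $\mathscr R_1$ be the set of rate pairs such that

$$R_1<I(X;Y_1|U),\qquad R_2<I(U;Y_2),\qquad R_1+R_2<I(X;Y_1)$$

for some $(U,X)$ with $\mathsf EX\le\sigma$. Define $\mathscr R_2$ by exchanging the receivers. These are the regions studied in [5].

**Definition 1.** Superposition coding is *optimal* if the capacity region is the closed convex hull of $\mathscr R_1\cup\mathscr R_2$.

In particular, it is not optimal if $C_{\rm sum}>\max\{C_1,C_2\}$.

**Remark 1.** This inequality rules out every scheme in which one receiver decodes both messages. It does not rule out the scheme with two independent auxiliaries in which each receiver decodes only its own message, which is sometimes also called superposition coding [14]. We make no claim about that scheme.

Let $g(m)=(1+m)\log(1+m)-m\log m$ be the largest entropy of a nonnegative integer random variable with mean $m$. If $Y=Y'+N$ for such a variable $N$, then for every $U$,

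$$|I(U;Y)-I(U;Y')|\le H(N)\le g(\mathsf EN).\tag{1}$$

We use two standard bounds. The first is randomized time division [15], a special case of Marton's inner bound [16]. For every $(W,X)$ with $W\in\{1,2\}$ and $\mathsf EX\le\sigma$,

$$C_{\rm sum}\ge\min_i I(W;Y_i)+\sum_{i=1}^2\mathsf P\{W=i\}\,I(X;Y_i|W=i).\tag{2}$$

To obtain (2) from its finite-alphabet form, replace $X$ by a finitely valued $X'\le X$ with $\mathsf E(X-X')$ small, apply (1), and truncate the outputs.

The second is the Körner–Marton outer bound [16], [17]. The capacity region lies in the closure of the set of rate pairs such that

$$R_2\le I(U;Y_2),\qquad R_1+R_2\le I(U;Y_2)+I(X;Y_1|U)\tag{3}$$

for some $(U,X)$ with $\mathsf EX\le\sigma$. The usual proof applies because the outputs have finite entropy.

**Definition 2** (Less noisy [18]). Receiver $Y_1$ is *less noisy* than $Y_2$ if $I(U;Y_1)\ge I(U;Y_2)$ for all $(U,X)$ with $\mathsf EX<\infty$.

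In this case the corner points of (3) are achieved by superposition coding, which is therefore optimal. The same holds with the receivers exchanged.

## III. Less noisy DP-BC

Define the *variance function* of the channel $Y\sim\mathrm{Poi}(a(x+s))$ as $v(x)=(x+s)/a$. This is the variance of the unbiased estimate $Y/a-s$ of $x$. For the Gaussian channel $Y\sim\mathrm N(x,w)$, let $v(x)=w$. We write $v_i$ for the variance function of $Y_i$, and $P_Y$ for the output distribution induced by an input distribution $P$.

**Lemma 1.** *Let each of $Y,Y'$ be a Poisson or a Gaussian channel, with variance functions $v\le v'$ on a compact interval $\mathcal T\subset[0,\infty)$. Then for all distributions $P,Q$ on $\mathcal T$,*

$$D(P_Y\|Q_Y)\ge D(P_{Y'}\|Q_{Y'}).$$

*In particular, $I(U;Y)\ge I(U;Y')$ whenever $X\in\mathcal T$.*

The proof is given in Appendix A.

**Theorem 1.** *If $v_1-v_2$ does not change sign on $\mathcal X$, then one receiver is less noisy than the other, and superposition coding is optimal for every $\Delta$ and $\sigma$. For $s_1\le s_2$, the condition is:*

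1. *$\alpha\le\alpha_4$ or $\alpha\ge\alpha_1$, if $\mathcal X=[0,1]$;*
2. *$\alpha\le\alpha_4$ or $\alpha\ge1$, if $\mathcal X=[0,\infty)$.*

Part 1 is the range found in [5], as one expects from the tensorization of the less noisy order. Since $\alpha_1-\alpha_4\le1/(1+s_2)$, the "almost always" conclusion of [5] holds at every slot length as long as the peak constraint is kept.

*Proof of Theorem 1.* For bounded inputs, apply Lemma 1. For unbounded inputs, apply it to $\min\{X,L\}$ and let $L\to\infty$ using (1). The two ranges follow because $v_1-v_2$ is affine in $x$. ∎

## IV. Average power constraint alone

In this section $\mathcal X=[0,\infty)$. Let $I_i(P)$ denote $I(X;Y_i)$ for $X\sim P$.

We use the following known facts ([8]; [9, Theorem 1 and Appendices A, B]). The capacity $C_1$ is attained by a distribution $P^*$ with mean at most $\sigma$. Let $S$ be its support, and let

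$$d_i(x)=D\big(P_{Y_i|X=x}\,\big\|\,P^*_{Y_i}\big).$$

Then there is a $\gamma\ge0$ such that

$$d_1(x)\le C_1+\gamma(x-\sigma)\ \text{ for all }x\ge0,\quad\text{with equality on }S.\tag{4}$$

The next lemma says that the large mass points of $P^*$ stand out more at the receiver with the larger gain, whatever its dark noise.

**Lemma 2.** *The set $S$ is unbounded and $\gamma>0$. If $\alpha<1$, then*

$$\liminf_{x\to\infty,\ x\in S}\big(d_2(x)-d_1(x)\big)\ge\frac{\gamma}{a_1}.$$

The proof is given in Appendix B. We can now state the main result.

**Theorem 2.** *Let $\mathcal X=[0,\infty)$, and let $\Delta,\sigma,s_1,s_2>0$ be arbitrary.*

1. *If $\alpha<1$, then $C_{\rm sum}>C_1$. Hence superposition coding is not optimal if $\alpha<1$ and $C_1\ge C_2$.*
2. *Let $s_1<s_2$ and $\alpha^*=\inf\{\alpha:C_1\ge C_2\}$. Then $\alpha_4\le\alpha^*<1$. For $\alpha>\alpha^*$, superposition coding is optimal if and only if $\alpha\ge1$, that is, if and only if the channel is degraded.*

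Thus a second receiver with an arbitrarily large dark noise strictly increases the sum capacity, provided that its gain is larger by any amount. The degradedness threshold $\alpha=1$ of [4], which [5] lowers substantially under a peak constraint, cannot be lowered at all without one.

The proof applies (2) with a rare value of $W$. Nair, Kim, and El Gamal [19] also used randomized time division to analyze the corner points of the capacity region. What is new here is that the conditions needed for a strict gain always hold in the tail of $P^*$.

*Proof of Theorem 2.* 1. Fix $a_3\in(a_1,a_2)$ and introduce a third channel

$$Y_3=Y_1+Z,\qquad Z\sim\mathrm{Poi}\big((a_3-a_1)(X+s_1)\big),\tag{5}$$

with $Z$ independent of $Y_1$ given $X$. Then $Y_3\sim\mathrm{Poi}(a_3(X+s_1))$, and $Y_3$ is a sufficient statistic of $(Y_1,Z)$ for $X$. Since $a_3<a_2$, there is an $L_0$ such that $v_2\le v_3$ on $[L_0,\infty)$.

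By Lemma 2, there is a compact interval $\mathcal T\subset[L_0,\infty)$ whose interior contains at least two points of $S$, and such that $d_2>d_1$ on $S\cap\mathcal T$. Let $Q$ be $P^*$ conditioned on $\mathcal T$. Since $Q$ is not a point mass, $I(X;Z|Y_1)>0$ under $Q$. Together with Lemma 1, this gives $I_2(Q)\ge I_3(Q)>I_1(Q)$. Hence

$$\delta_1=I_2(Q)-I_1(Q)>0,\qquad \delta_2=\int(d_2-d_1)\,dQ>0 .$$

For $0<\epsilon<P^*(\mathcal T)$, let $Q_0=(P^*-\epsilon Q)/(1-\epsilon)$. Let $\mathsf P\{W=2\}=\epsilon$, with $X\sim Q$ given $W=2$ and $X\sim Q_0$ given $W=1$. Then $X\sim P^*$, so the power constraint holds and

$$C_1=I(W;Y_1)+(1-\epsilon)I_1(Q_0)+\epsilon I_1(Q).$$

Subtracting this from (2) gives

$$C_{\rm sum}-C_1\ge\epsilon\delta_1+\min\{0,\ I(W;Y_2)-I(W;Y_1)\}.\tag{6}$$

Since $dQ/dP^*$ is bounded, $D((Q_0)_{Y_i}\|P^*_{Y_i})\le\chi^2(Q_0\|P^*)=O(\epsilon^2)$. Therefore

$$I(W;Y_i)=\epsilon D(Q_{Y_i}\|P^*_{Y_i})+O(\epsilon^2)=\epsilon\Big(\int d_i\,dQ-I_i(Q)\Big)+O(\epsilon^2).$$

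The right side of (6) is thus $\epsilon\min\{\delta_1,\delta_2\}+O(\epsilon^2)$, which is positive for small $\epsilon$.

2. By thinning, $C_1$ is nondecreasing in $\alpha$. So part 1 applies to every $\alpha\in(\alpha^*,1)$, and Theorem 1 then forces $\alpha^*\ge\alpha_4$. For $\alpha\ge1$, $Y_2$ can be obtained by thinning $Y_1$ and adding independent Poisson noise. The channel is then degraded, and superposition coding is optimal.

It remains to show that $\alpha^*<1$. Let $P$ attain $C_2$. At $\alpha=1$, write $Y_2$ as $Y_1$ plus independent Poisson noise. Given $X$ and $Y_2=1$, the variable $Y_1$ is Bernoulli with parameter $(X+s_1)/(X+s_2)$, which is strictly increasing in $X$. Since $P$ is not a point mass,

$$I_1(P)-C_2=I(X;Y_1|Y_2)>0.$$

By (1), $I_1(P)$ is continuous in $\alpha$. Hence $C_1>C_2$ for some $\alpha<1$. ∎

**Remark 2.** If $\alpha<1$ and $C_1\ge C_2$, superposition coding remains suboptimal under every sufficiently large peak constraint $X\le L$. The constraint cannot increase $C_1$ or $C_2$. By (1), replacing $X$ with $\min\{X,L\}$ changes the right side of (2) by an amount that vanishes as $L\to\infty$.

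In [5], "almost always" is measured by the volume fraction of the box

$$(\alpha,s_1,s_2)\in[0,1]\times[0,b]\times[0,kb].$$

There, the fraction on which superposition coding is optimal tends to one as $b\to\infty$, for every $k>0$. We now find the same limit without the peak constraint.

**Theorem 3.** *Let $\mathcal X=[0,\infty)$, fix $\Delta,\sigma,k>0$, and let $b\to\infty$.*

1. *If $s_i=b\theta_i$ for fixed $0<\theta_1<\theta_2$, then $\alpha^*\to\alpha_4=\theta_1/\theta_2$.*
2. *The fraction of the box on which superposition coding is optimal tends to*

$$\begin{cases}1-k/4&\text{if }k\le1,\\[2pt] (3+2\log k)/(4k)&\text{if }k\ge1.\end{cases}$$

The limit is $3/4$ for $k=1$, and it tends to zero as $k\to\infty$. It equals the fraction of less noisy channels. So no extension of the less noisy class can establish optimality on an additional positive fraction of the box in this limit. The proof is given in Appendix C.

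## V. Gap between superposition coding and the sum capacity

The gain constructed in Theorem 2 comes from the tail of the input and may be very small. We now show that for long slots the gap is bounded away from zero for each channel not covered by Theorem 1, with or without a peak constraint.

Let $f_i(x)=\sqrt{A_i/(x+s_i)}$, so that $v_i=1/(\Delta f_i^2)$, and let $f_0=\max\{f_1,f_2\}$. Define $c_\Delta=\frac12\log\frac{\Delta}{2\pi e}$ and

$$\Phi(f)=\sup\big\{h(X)+\mathsf E\log f(X):\ X\text{ has a density on }\mathcal X,\ \mathsf EX\le\sigma\big\}.$$

**Theorem 4.** *Fix $\alpha,s_1,s_2,\sigma>0$ and either input alphabet, and let $\Delta\to\infty$.*

1. *$C_i=c_\Delta+\Phi(f_i)+o(1)$ for $i=1,2$, and $C_{\rm sum}=c_\Delta+\Phi(f_0)+o(1)$.*
2. *If $v_1-v_2$ changes sign on $\mathcal X$, then $C_{\rm sum}-\max\{C_1,C_2\}$ tends to a positive limit. Hence superposition coding is optimal for all $\Delta$ if and only if the condition of Theorem 1 holds.*
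3. *If $\mathcal X=[0,1]$ and $\sigma\ge1$, the supremum of this limit over $(\alpha,s_1,s_2)$ is $\log(5/4)$.*

For example, take a peak constraint alone and $(s_1,s_2)=(0.1,1)$. In continuous time, [5] proves optimality for all $\alpha$ outside an interval of about $(0.27,0.40)$. For each $\alpha\in(0.1,0.55)$, optimality fails once $\Delta$ is large.

The single-user expansions in part 1 are of the familiar type in [10], [11], and are included because the same proof gives them. For the sum rate, the channel behaves like El Gamal's sum of reversely degraded broadcast channels [20].

*Proof of Theorem 4.* 1. Let $f\in\{f_0,f_1,f_2\}$. By Gibbs' inequality, $\Phi(f)$ is attained by a density proportional to $f(x)e^{-\lambda x}$. Here $\lambda=0$ if this gives a density with mean at most $\sigma$, and otherwise $\lambda>0$ is chosen to make the mean equal to $\sigma$. In particular, $\lambda>0$ if $\mathcal X=[0,\infty)$. In all cases,

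$$\Phi(f)=\lambda\sigma+\log\int_{\mathcal X}f(x)e^{-\lambda x}\,dx.\tag{7}$$

Divide $\mathcal X$ into cells of equal length $\ell$ with left endpoints $j\ell$, and let $J$ be the index of the cell that contains $X$.

*Upper bounds.* Let $\tilde Y=(J,X+N_J)$, where the $N_j\sim\mathrm N\big(0,1/(\Delta f(j\ell)^2)\big)$ are independent of everything else. The function $f$ is decreasing. So if $f\ge f_i$, Lemma 1 applies in each cell and gives

$$I(U;Y_i)\le I(U;J)+I(U;Y_i|J)\le I(U;\tilde Y).$$

With $f=f_i$, this yields $C_i\le\sup I(X;\tilde Y)$. With $f=f_0$, it yields

$$I(U;Y_2)+I(X;Y_1|U)\le I(U;\tilde Y)+I(X;\tilde Y|U)=I(X;\tilde Y),$$

so $C_{\rm sum}\le\sup I(X;\tilde Y)$ by (3).

McKellips' bound [21] states that a Gaussian channel with noise variance $w$ and input in an interval of length $\ell$ has capacity at most $\log(1+\ell/\sqrt{2\pi ew})$. Using $\ell\,\mathsf EJ\le\sigma$ and Gibbs' inequality, we obtain

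$$\begin{aligned}I(X;\tilde Y)&\le H(J)+\mathsf E\log\big(1+\ell f(J\ell)e^{c_\Delta}\big)\\&\le\lambda\sigma+\log\sum_je^{-\lambda j\ell}\big(1+\ell f(j\ell)e^{c_\Delta}\big).\end{aligned}$$

Subtract $c_\Delta$, let $\Delta\to\infty$, and then let $\ell\to0$. The limit is (7).

*Lower bounds.* Fix an input with a density, a finite mean, and finite $h(X)$. The estimate $Y_i/a_i-s_i$ has mean squared error $v_i(x)$ at $X=x$, so it converges to $X$ in probability as $\Delta\to\infty$. Since $H(J)<\infty$, it follows that $I(J;Y_i)\to H(J)$. The Gaussian bound on the entropy of the estimation error gives

$$I(X;Y_i|J=j)\ge h(X|J=j)+c_\Delta+\log f_i((j+1)\ell).$$

Average over $j$, add $I(J;Y_i)$, and take limits. Since $\log f_i$ is Lipschitz, letting $\ell\to0$ gives

$$\liminf_{\Delta\to\infty}\big(I(X;Y_i)-c_\Delta\big)\ge h(X)+\mathsf E\log f_i(X).\tag{8}$$

This proves the expansion of $C_i$.

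Now let $X$ attain $\Phi(f_0)$. Set $W=1$ if $f_1(X)\ge f_2(X)$, and $W=2$ otherwise. This splits $\mathcal X$ into at most two intervals, so $I(W;Y_i)\to H(W)$ for both receivers. Applying (8) given each value of $W$ and substituting into (2), we get

$$\liminf_{\Delta\to\infty}(C_{\rm sum}-c_\Delta)\ge H(W)+h(X|W)+\mathsf E\log f_0(X)=\Phi(f_0).$$

2. If $v_1-v_2$ changes sign, then for each $i=1,2$ we have $f_0>f_i$ on some interval. The density attaining $\Phi(f_i)$ is positive everywhere on $\mathcal X$. Using it in $\Phi(f_0)$ shows that $\Phi(f_0)>\Phi(f_i)$.

3. In this case $\Phi(f)=\log\int_0^1f$. Let $\bar f_i=f_i/\int_0^1f_i$, and let $F_i$ be its distribution function. The two densities cross at most once, so

$$\frac{\int f_0}{\max\{\int f_1,\int f_2\}}\le\int\max\{\bar f_1,\bar f_2\}=1+\max_x|F_1(x)-F_2(x)|,$$

with equality if $\alpha$ is chosen so that $\int f_1=\int f_2$. We have

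$$F_i(x)=x\,\frac{\sqrt{1+s_i}+\sqrt{s_i}}{\sqrt{x+s_i}+\sqrt{s_i}}\in[x,\sqrt x\,].$$

The ratio is therefore at most $1+\max_x(\sqrt x-x)=5/4$. This value is approached as $s_1\to0$ and $s_2\to\infty$, since then $F_1(1/4)\to1/2$ and $F_2(1/4)\to1/4$. ∎

## VI. Final remarks

The results can be read from the two lines $v_1$ and $v_2$. At small inputs the better receiver is the one with the larger $A_i/s_i$, and at large inputs it is the one with the larger $A_i$. When these differ and the dark noise is of order $b$, the lines typically cross at an input of order $b$. A fixed peak constraint then almost always excludes the crossing, which accounts for the result of [5]. An average power constraint does not exclude it, and Theorem 2 shows that the rare inputs beyond the crossing can always be exploited.

Several questions remain. Without a peak constraint, we have not decided whether superposition coding is optimal for $\alpha_4<\alpha<\alpha^*$, although this interval vanishes in the limit of Theorem 3. With a peak constraint, we have not found the smallest slot length at which optimality is lost. We have also not determined the capacity region at finite $\Delta$ when superposition coding fails.

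## References

[1] Y. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, 1978.

[2] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, 1980.

[3] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, 1988.

[4] A. Lapidoth, İ. E. Telatar, and R. Urbanke, "On wide-band broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

[5] H. Kim, B. Nachman, and A. El Gamal, "Superposition coding is almost always optimal for the Poisson broadcast channel," arXiv:1508.04228.

[6] N. V. Shende and A. B. Wagner, "The stochastic-calculus approach to multi-receiver Poisson channels," arXiv:1708.04258.

[7] S. Shamai, "Capacity of a pulse amplitude modulated direct detection photon channel," *IEE Proc. I*, 1990.

[8] J. Cao, S. Hranilovic, and J. Chen, "Capacity-achieving distributions for the discrete-time Poisson channel, Part I," *IEEE Trans. Commun.*, 2014.

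[9] M. Cheraghchi and J. Ribeiro, "Structural results and improved upper bounds on the capacity of the discrete-time Poisson channel," arXiv:1801.02745.

[10] D. Brady and S. Verdú, "The asymptotic capacity of the direct detection photon channel with a bandwidth constraint," *Proc. Allerton Conf.*, 1990.

[11] A. Lapidoth and S. M. Moser, "On the capacity of the discrete-time Poisson channel," *IEEE Trans. Inf. Theory*, 2009.

[12] L. Fan, J. Zou, J. Gao, J. Chen, and J. Wang, "Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel," arXiv:2612.15358.

[13] M. Soltani and Z. Rezki, "The degraded discrete-time Poisson wiretap channel," arXiv:2101.03650.

[14] L. Wang, E. Şaşoğlu, B. Bandemer, and Y.-H. Kim, "A comparison of superposition coding schemes," *Proc. IEEE ISIT*, 2013.

[15] B. Hajek and M. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

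[16] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge Univ. Press, 2011.

[18] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (Keszthely, 1975), 1977.

[19] C. Nair, H. Kim, and A. El Gamal, "On the optimality of randomized time division and superposition coding for the broadcast channel," 2016.

[20] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Inf. Transm.*, 1980.

[21] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," *Proc. IEEE ISIT*, 2004.

[22] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, 2018.

## Appendix A: Proof of Lemma 1

We combine the $\chi^2$ criterion for the less noisy order of Makur and Polyanskiy [22] with the classical Parseval identity for Charlier and Hermite polynomials. Both steps are included.

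For a polynomial $\phi$, the function $F(x)=\mathsf E[\phi(Y)|X=x]$ is a polynomial of the same degree. So $\phi\mapsto F$ is a bijection on polynomials. We claim that

$$\mathsf E[\phi(Y)^2|X=x]=\sum_{n\ge0}\frac{v(x)^n}{n!}F^{(n)}(x)^2.\tag{9}$$

To see this, let $F_t(x)=\mathsf E[e^{tY}|X=x]$. Then $F_t'=\tau(t)F_t$, where $\tau(t)=a(e^t-1)$ in the Poisson case and $\tau(t)=t$ in the Gaussian case. In both cases,

$$F_{t+u}=F_tF_u\,e^{\tau(t)\tau(u)v}=\sum_{n\ge0}\frac{v^n}{n!}F_t^{(n)}F_u^{(n)}.$$

Differentiating in $t$ and $u$ at zero gives the bilinear form of (9) for all pairs of monomials, which proves the claim.

Let $p,q$ be the pmfs or densities of $P_Y,Q_Y$. For $0<t<1$, put $R=(1-t)P+tQ$ and $r=(1-t)p+tq$. Then

$$\chi_t(Y):=\int\frac{(p-q)^2}{r}=\sup_{\phi\in L^2(r)}\Big(2\int\phi\,(p-q)-\int\phi^2r\Big).$$

The maximizer $(p-q)/r$ is bounded, and the expression in parentheses is continuous on $L^2(r)$. Polynomials are dense in $L^2(r)$ because $r$ has finite exponential moments. Hence, by (9),

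$$\chi_t(Y)=\sup_{F\text{ polynomial}}\Big(2\int F\,d(P-Q)-\sum_{n\ge0}\frac1{n!}\int v^n\,(F^{(n)})^2\,dR\Big).$$

The channel enters only through $v$, so $\chi_t(Y)\ge\chi_t(Y')$. Finally,

$$\int_0^1\frac{t\,(p-q)^2}{(1-t)p+tq}\,dt=p\log\frac pq-p+q,$$

so $D(P_Y\|Q_Y)=\int_0^1t\,\chi_t(Y)\,dt$, and the first claim follows. The second follows from $I(U;Y)=\mathsf E\,D(P_{Y|U}\|P_Y)$. ∎

## Appendix B: Proof of Lemma 2

Let $w_i(y|x)$ be the transition pmf of $Y_i$, and let $p_i$ be its output pmf under $P^*$. Write $\mathsf E_x$ for expectation given $X=x$. All posteriors are taken under $P^*$. Since $-\log p_i(y)=O(y\log y)$, the series defining $d_i$ converges and can be differentiated term by term.

*The slope of $d_1$.* Let

$$m(y)=\mathsf E[X+s_1|Y_1=y]=\frac{(y+1)\,p_1(y+1)}{a_1\,p_1(y)}.$$

Using $\partial_xw_1(y|x)=a_1\big(w_1(y-1|x)-w_1(y|x)\big)$, we obtain the known formula (see, e.g., [12])

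$$d_1'(x)=a_1\,\mathsf E_x\log\frac{x+s_1}{m(Y_1)}.\tag{10}$$

If $S$ were bounded, then $m$ would be bounded and $d_1'(x)\to\infty$, contradicting (4). So $S$ is unbounded.

For every $n$, data processing gives

$$d_1(x)\ge\mathsf P\{Y_1>n|X=x\}\,\log\frac1{\sum_{y>n}p_1(y)}-\log2 .$$

Letting $x\to\infty$ and then $n\to\infty$ shows that $d_1(x)\to\infty$. Thus $\gamma>0$ by (4). Moreover, (4) implies that

$$d_1'(x)=\gamma\quad\text{for all }x\in S,\ x>0.\tag{11}$$

Now let $\alpha<1$, and take $Y_3$ and $Z$ as in (5), with $v_2\le v_3$ on $[L_0,\infty)$. For each $L$ and $i=1,2,3$,

$$\mathsf P\{X\ge L\,|\,Y_i=y\}\to1\quad\text{as }y\to\infty.\tag{12}$$

Indeed, choose $L<L'<L''$ with $P^*([L',L''])>0$. The posterior odds of $[0,L)$ against $[L',L'']$ are at most a constant times $\big((L+s_i)/(L'+s_i)\big)^y$. In particular, $m(y)\to\infty$. We also use the fact that if a real sequence $\phi(y)$ tends to zero, then $\mathsf E_x\phi(Y_i)\to0$ as $x\to\infty$.

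*From $Y_1$ to $Y_3$.* Let $a=a_3-a_1$. By sufficiency and the chain rule,

$$d_3(x)-d_1(x)=\mathsf E_x\,D\big(P_{Z|X=x}\,\|\,P_{Z|Y_1}\big).$$

For each $y$,

$$\begin{aligned}D\big(P_{Z|X=x}\|P_{Z|Y_1=y}\big)&\overset{(a)}{\ge}\mathsf E_x\log(Z+1)-\log\big(a\,m(y)+1\big)\\&\overset{(b)}{\ge}\log\frac{x+s_1}{m(y)}-\log\Big(1+\frac1{a\,m(y)}\Big).\end{aligned}$$

Step $(a)$ is the Donsker–Varadhan inequality with test function $\log(Z+1)$. Step $(b)$ follows from Jensen's inequality and $\mathsf E_x[1/(Z+1)]\le1/(a(x+s_1))$. Averaging over $Y_1$ and using (10), (11), and $m(y)\to\infty$, we get

$$d_3(x)-d_1(x)\ge\frac{\gamma}{a_1}-o(1)\quad\text{as }x\to\infty\text{ in }S.\tag{13}$$

*From $Y_3$ to $Y_2$.* For $M\le\infty$ such that $P^*([L_0,M])>0$, let

$$d_i^M(x)=\mathsf E_x\log\frac{w_i(Y_i|x)}{\int_{[L_0,M]}w_i(Y_i|x')\,dP^*(x')}.$$

For $L_0\le x\le M<\infty$, apply Lemma 1 to the point mass at $x$ and to $P^*$ conditioned on $[L_0,M]$. The normalizing constant is the same for both channels, so $d_2^M(x)\ge d_3^M(x)$. By monotone convergence, $d_2^\infty(x)\ge d_3^\infty(x)$. By (12),

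$$d_i(x)-d_i^\infty(x)=\mathsf E_x\log\mathsf P\{X\ge L_0\,|\,Y_i\}\to0\quad\text{as }x\to\infty .$$

Hence $d_2(x)\ge d_3(x)-o(1)$. Combining this with (13) proves the lemma. ∎

## Appendix C: Volume

We prove Theorem 3.

1. Fix $\alpha\in(\theta_1/\theta_2,1)$. Since $\alpha^*\ge\alpha_4$, it suffices to show that $C_1>C_2$ for all large $b$. Write $C_1(\rho)$ for the capacity of $Y_1$ at average power $\rho$, which is concave and nondecreasing in $\rho$. Choose $c\in(0,1)$ and $\eta>0$ such that

$$\frac{\eta+\theta_1/c}{c\,\alpha}\le\theta_2 .$$

We first show that $Y_1$ nearly matches $C_2$ using only the power $c\sigma$. The channel $x\mapsto\mathrm{Poi}(a_1(cx+s_1))$ has variance function $(x+s_1/c)/(ca_1)$, which is at most $v_2(x)$ on $[0,\eta b]$.

Let $\mathsf EX\le\sigma$ and $\pi=\mathsf P\{X>\eta b\}$, so that $\pi\le\sigma/(\eta b)$. Given $X\le\eta b$, the mean of $X$ is at most $\sigma$, and Lemma 1 gives $I(X;Y_2|X\le\eta b)\le C_1(c\sigma)$. Given $X>\eta b$, the mean of $Y_2$ is at most $\Delta(\sigma/\pi+s_2)$. With $H_2$ denoting the binary entropy,

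$$I(X;Y_2)\le H_2(\pi)+C_1(c\sigma)+\pi\,g\big(\Delta(\sigma/\pi+s_2)\big).$$

The last term, taken to be zero at $\pi=0$, is nondecreasing in $\pi$ because $g$ is concave and nonnegative. For large $b$ we may therefore replace $\pi$ by $\sigma/(\eta b)$, which gives

$$C_2\le C_1(c\sigma)+O\big(b^{-1}\log b\big).\tag{14}$$

We next show that the remaining power is worth more than this error term. Removing the dark counts gives $C_1(\sigma)\le g(a_1\sigma)$ for every $b$. Fix an integer $n$ with $\log n>g(a_1\sigma)+2$, and let $X$ be uniform on $\{jb^{3/4}/n:1\le j\le n\}$. The estimate $Y_1/a_1-s_1$ has standard deviation $O(\sqrt b)$. By the inequalities of Chebyshev and Fano,

$$C_1(b^{3/4})\ge\log n-o(1)\ge C_1(\sigma)+1$$

for large $b$. Concavity now gives

$$\frac{C_1(\sigma)-C_1(c\sigma)}{(1-c)\sigma}\ge\frac{C_1(b^{3/4})-C_1(\sigma)}{b^{3/4}-\sigma}\ge b^{-3/4}.$$

Together with (14), this yields

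$$C_1(\sigma)-C_2\ge(1-c)\,\sigma\,b^{-3/4}-O\big(b^{-1}\log b\big),$$

which is positive for large $b$.

2. Let $(\alpha,\theta_1,\theta_2)$ be uniform on $[0,1]^2\times[0,k]$, and put $s_i=b\theta_i$. We may ignore the boundary of the box.

If $\alpha\theta_2\le\theta_1$, then $v_2\le v_1$ on $[0,\infty)$, and superposition coding is optimal for every $b$ by Theorem 1. If $\alpha\theta_2>\theta_1$, then $C_1>C_2$ for all large $b$ by the argument above, and it is not optimal by Theorem 2. By dominated convergence, the fraction tends to $\mathsf P\{\theta_1\ge\alpha\theta_2\}$.

Given $\theta_2=t$, this probability is $1-t/2$ for $t\le1$ and $1/(2t)$ for $t\ge1$. Averaging over $t\in[0,k]$ gives $1-k/4$ for $k\le1$ and $(3+2\log k)/(4k)$ for $k\ge1$. ∎
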